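# Angle-Based Localizability of Random Triangle Networks Under Permanent DoS Attacks: A Sharp One-Quarter Law and a Size-Independent Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies planar angle-based localization and formation control under denial-of-service (DoS) attacks that never stop, where jamming a link deactivates the triangles containing it. We consider networks in which each of $n$ agents lies in $d$ triangles and no two triangles share a link. Here $d$ is a large constant, $n\to\infty$, and links are not limited in range. First, almost every such network stays localizable under every attack and at every collision-free configuration, provided that each agent keeps $d/4+O(\sqrt{d\ln d})$ active nondegenerate triangles. The fraction $1/4$ is optimal: slightly below it, every such network can be disconnected. Second, if the agents are well spread and each keeps $(1/4+\varepsilon)d$ active triangles of non-negligible area, the triangular angle rigidity matrix has a spectral gap bounded below independently of $n$, the attack, and the configuration. Third, every large well-spread target formation admits a network with this gap. This yields formation control and localization laws that need no bound on the duration or frequency of attacks meeting the one-quarter condition. The results are asymptotic, and the constants obtained are large.

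**Keywords:** Formation control; angle rigidity; network localization; denial-of-service attacks; local resilience; spectral gap.

## 1. Introduction

Angle measurements require neither range sensors nor aligned sensor frames, which has motivated the theory of angle rigidity [1], [2]. When the angles are grouped into triangles, they induce linear equations in the positions [3]. These equations underlie globally convergent formation control [4] and simultaneous localization and formation control [5].

DoS attacks remove some of the equations. Building on resilient control and consensus [6], [7], Le-Phan, Lyu, and Xie [8] introduced the all-or-nothing triangle integrity protocol (ANTIP), which deactivates a triangle as soon as one of its links is jammed. They proved tracking and localization results when localizability is broken for only a limited fraction of the time. Three difficulties remain. It is not known which attacks a sparse network survives: in the example of [8], every attack breaks localizability, and [8] notes that testing all attacked topologies is impractical at scale. The gains depend on the smallest eigenvalue over all these topologies. Finally, localization takes place at the actual configuration, which need not be generic. Nonsingularity at all nondegenerate configurations is therefore assumed [8, Assumption 8], and is justified there only for networks built by vertex addition.

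Rigidity theory addresses parts of this problem. Graphical conditions for angle-based localization are given in [9]. For distance constraints, finding the smallest link attack that destroys planar rigidity is NP-hard [10]. Sufficiently dense random and pseudorandom graphs are rigid at generic configurations [11], [12]. Bounded-degree graphs with a rigidity spectral gap exist when the configuration is chosen to suit the graph [13]. On the line, random graphs are globally rigid at all injective configurations [14]. Rank bounds of Sylvester–Gallai type [15] apply to the triangle equations at every configuration, but they bound the dimension of the null space only by $O(n/d)$, whereas triangular angle rigidity requires complex dimension two.

We seek one sparse network that works for all attacks and all configurations at once. Attacks are measured agent by agent, in the spirit of local resilience [16]. The contributions are as follows, for sufficiently large fixed $d$ and $n\to\infty$.

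1. For almost every network with $d$ link-disjoint triangles per agent, localizability at a collision-free configuration is certified by a local count. It suffices that each agent keeps $d/4+O(\sqrt{d\ln d})$ active nondegenerate triangles (Theorem 1). An attack leaving $d/4-O(\sqrt{d\ln d})$ triangles per agent can disconnect any such network (Theorem 2). In this measure, localizability is asymptotically as hard to break as connectivity.
2. For well-spread configurations, counting only triangles of non-negligible area, the same threshold gives a spectral gap independent of $n$ (Theorem 3). If at most half of the agents are leaders, the resulting localization eigenvalue is within a constant factor of the best possible for any attack-free network of the same degree (Lemma 3).
3. Every well-spread collision-free target admits such a network (Theorem 4). Under permanent attacks above the threshold, relative positions then give shape stabilization at a size-independent rate and finite-time tracking of unknown bounded-speed maneuvers. Angles alone give finite-time tracking of unknown bounded-speed translations, with a gain depending on the initial error, together with exponential localization (Theorem 5). Discontinuous laws are understood in the Filippov sense, and collision avoidance is not addressed.

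The proofs draw on several known ideas. Singular configurations are projections of point–line configurations, as in [17]. Semialgebraic families can be sampled uniformly [18], [19]. Triples serve as tests for affine functions, as in low-degree testing [20], and small error sets are removed by expansion, as in expander codes [21].

Sections 2 and 3 give the background and the problems. Sections 4 and 5 treat localizability and the spectral gap, Section 6 treats control, and Section 7 concludes.

**Notation:** The plane is identified with $\mathbb C$. The $q$-norm is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $\mathbf 1$ is the all-ones vector. We write $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. An *affine function* is $\ell(z)=az+b$ with $a,b\in\mathbb C$, and $\ell(p)=ap+b\mathbf 1$.

## 2. Preliminaries and Background

### 2.1 Triangular Angle Rigidity in Complex Form

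Let $\mathcal V=\{1,\dots,n\}$ be the agents and $p\in\mathbb C^n$ their configuration. It is *collision-free* if its entries are distinct. A network is a set $\mathcal T$ of triangles, that is, three-element subsets of $\mathcal V$. Its links are the pairs contained in a triangle.

The signed angles of a nondegenerate triangle $T=\{i,j,k\}$ define the linear form [3]
$$f_T(x)=\sin\alpha_{jki}\,(x_i-x_k)-\sin\alpha_{ijk}\,e^{-\mathrm i\alpha_{kij}}(x_i-x_j),$$
which vanishes at $x=\mathbf 1$ and $x=p$. For degenerate triangles, $f_T=0$. Define
$$\Delta_{ijk}(p,x)=(p_k-p_j)x_i+(p_i-p_k)x_j+(p_j-p_i)x_k. \tag{1}$$
This expression is bilinear and vanishes when $x=\ell(p)$. Reordering $i,j,k$ changes at most its sign, and we write $\Delta_T$ for a fixed order. If $p_i\ne p_j$ and $\ell_{ij}$ is the affine function with values $x_i,x_j$ at $p_i,p_j$, then
$$\Delta_{ijk}(p,x)=(p_j-p_i)\big(x_k-\ell_{ij}(p_k)\big). \tag{2}$$
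For nondegenerate $T$, the forms $f_T$ and $\Delta_T(p,\cdot)$ have the same null space and are thus proportional. Comparing the coefficients of $x_k$ gives
$$|f_T(x)|=\frac{2\operatorname{area}(T)}{|p_i-p_j||p_j-p_k||p_k-p_i|}\,|\Delta_T(p,x)|. \tag{3}$$
The moduli of the three coefficients of $f_T$ are the absolute sines of the angles, so they are at most one.

### 2.2 DoS Attacks and Localizability

An attack mode $\sigma$ is a set of jammed links. Under ANTIP [8], the set $\mathcal T^\sigma$ of *active* triangles consists of those with no jammed link. The angles of an active triangle are available to its vertices. Define the Hermitian matrix $L^\sigma(p)$ by
$$x^{H}L^\sigma(p)x=\sum_{T\in\mathcal T^\sigma}|f_T(x)|^2 .$$
It has the same eigenvalues as the real matrix $\mathbf R_{\mathcal A}^\top\mathbf R_{\mathcal A}$ of [8], with half the multiplicities. It is unchanged by translating, rotating, or scaling $p$.

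Given $n_l\geq2$ leaders, let $L^\sigma_{ff}(p)$ be the principal submatrix of the followers. The network is *localizable at $p$* if $L^\sigma_{ff}(p)$ is positive definite.

**Remark 1.** Generic localizability does not imply localizability at all nondegenerate configurations. Take the triangles $123$, $345$, $561$, $246$ with leaders $1$ and $3$. Eliminating $x_2,x_4,x_6$ by (2) shows that, for nondegenerate triangles, $L_{ff}$ is singular exactly when
$$(p_4-p_3)(p_5-p_1)(p_6-p_2)=(p_6-p_1)(p_5-p_3)(p_4-p_2).$$
Hence the network is generically localizable. Now place $2,4,6$ at the centers of the equilateral triangles erected outward on the sides of $135$. By Napoleon's theorem, $246$ is equilateral. Agent $5$ can then move, together with $4$ and $6$, without changing any of the twelve angles.

### 2.3 Regular Triangle Networks and Samplers

A *$d$-network* is a network in which every agent lies in exactly $d$ triangles and no two triangles share a link. Each agent thus has $2d$ links. Vertex addition from two leaders stops after at most one step in such a network.

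Let $\Omega\subset\mathcal V^3$ be the set of the $2dn$ orderings of the triangles. For $Y\subseteq\mathcal V$, let $N(Y)$ be the number of triangles with at least two vertices in $Y$. For $p,x\in\mathbb C^n$, $\rho>0$, $\tau\ge0$, and $U\subseteq\mathcal V$, let
$$F(p,x,\rho,\tau,U)=\{(i,j,k)\in\mathcal V^3:\ i\in U,\ |p_i-p_j|\ge\rho,\ |\Delta_{ijk}(p,x)|\le\tau\}. \tag{4}$$
Finally, put $\omega_d=40\sqrt{(\ln d)/d}$.

**Definition 1 (Sampler).** A $d$-network is a *$d$-sampler* if

- **(S1)** $\dfrac{|F\cap\Omega|}{2dn}\le\dfrac{|F|}{n^3}+\omega_d$ for every set $F$ of the form (4);
- **(S2)** $N(Y)\le\max\{6,\ d\sqrt{8|Y|/n}\}\,|Y|$ whenever $|Y|\le n/8$.

**Lemma 1.** Fix $d\ge7$. As $n\to\infty$ with $3\mid dn$, a uniformly random $d$-network is a $d$-sampler with probability tending to one.

**Proof.** See Appendix A. ∎

The results below hold for samplers deterministically. In particular, the attacker may know both the network and the configuration.

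## 3. Problem Formulation

We replace the duration and dwell-time assumptions of [8] by a condition that each agent can check from its own ANTIP records.

**Assumption 1 (Quorum).** The attack signal $\sigma(t)$ is measurable. For a fixed $\varepsilon\in(0,3/4]$, every agent lies in at least $(1/4+\varepsilon)d$ active triangles at all times.

Quantitative bounds also require a geometric condition, since $f_T$ is small on nearly flat triangles.

**Definition 2 (Spread and fatness).** Let $\kappa\ge1$. A configuration is *$\kappa$-spread with radius $R$* if it lies in a disc of radius $R$ and, for all $w\ge n^{-1/2}$, every closed strip of width $wR$ contains at most $\kappa wn$ agents. A triangle is *$\rho$-fat* if its area is at least $\rho R^2$.

For example, agents at mutual distances at least $D$ in a disc of radius $O(D\sqrt n)$ are $O(1)$-spread, by a packing argument. With $p_c$ the centroid of the leaders, their influence is measured by
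$$\eta=\frac1{nR^2}\sum_{i\text{ leader}}|p_i-p_c|^2\le\frac{n_l}{n}.$$

**Problem 1.** Determine how many active triangles per agent guarantee localizability under every attack and at every configuration.

**Problem 2.** Given a spread target, find a bounded-degree network and distributed laws that achieve formation control and localization under Assumption 1, with rates that do not depend on the attack.

## 4. Resilient Localizability at Every Configuration

### 4.1 Counting Nearly Collinear Triples

By (2), $\Delta_{ijk}(p,x)=0$ means that the points $(p_v,x_v)$, $v=i,j,k$, lie on a complex line. Apart from the most populated line, no line holds much more than half of the points. A typical point off that line is therefore collinear with at most about a quarter of all pairs. The following lemma makes this precise and stable under errors. For an affine $\ell$ and $s\ge0$, define the *tube*
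$$B(\ell,s)=\{v\in\mathcal V:|x_v-\ell(p_v)|\le s\}.$$

**Lemma 2.** For $0<\theta\le1/10$ and $\kappa\ge1$, there are $\Lambda\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, let $p$ lie in the unit disc, and let $x\in\mathbb C^n$, $\rho>0$, $\tau\ge0$. Suppose that either

- (a) $p$ is collision-free and $\tau=0$, or
- (b) $p$ is $\kappa$-spread with radius $1$.

Then there is an affine $\ell$ such that every $U$ disjoint from $B(\ell,\Lambda\tau/\rho)$ satisfies
$$|F(p,x,\rho,\tau,U)|\le\Big(\frac{|U|}{4n}+2\theta\Big)n^3 .$$

**Proof.** Put $\zeta=\theta^3$, $M=3+8\kappa/\zeta$, $\Lambda=M^{2/\theta}$, $n_0=(\kappa/\zeta)^2$, and $s_0=\tau/\rho$.

• **Part 1:** Overlapping tubes.

We claim that
$$|B(\ell,s)\cap B(\ell',s)|>\zeta n\quad\Longrightarrow\quad B(\ell',s)\subseteq B(\ell,Ms). \tag{5}$$
In case (a), only $s=0$ is needed. The functions then agree at two distinct points, so they coincide. In case (b), the intersection does not fit in a strip of width $\zeta/\kappa$, so it contains two agents more than $\zeta/\kappa$ apart. At both, $|\ell-\ell'|\le2s$. The slope of $\ell-\ell'$ thus has modulus at most $4s\kappa/\zeta$, and $|\ell-\ell'|\le(2+8\kappa/\zeta)s$ on the unit disc. This proves (5).

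• **Part 2:** Covering the heavy tubes.

Call $B(\ell,s_0)$ *heavy* if it has at least $\theta n$ agents. Choose a maximal family of heavy tubes $B(\ell_a,s_0)$, $a=1,\dots,J$, with pairwise intersections of size at most $\zeta n$. Any $\lceil2/\theta\rceil\le3/\theta$ of them would cover at least $2n-9\zeta n/(2\theta^2)>n$ agents. Hence $J\le2/\theta$.

By maximality and (5), every heavy tube lies in some $B(\ell_a,s)$ with $s=Ms_0$. While two remaining tubes $B(\ell_a,s)$ and $B(\ell_b,s)$ share more than $\zeta n$ agents, discard $\ell_b$ and replace $s$ by $Ms$. By (5), every heavy tube still lies in a remaining tube.

The process ends with $s\le\Lambda s_0$ and tubes $B_1,B_2,\dots$ whose pairwise intersections have size at most $\zeta n$. Let $B_1$ be the largest, and let $\ell$ be its affine function. Then $|B_a|\le(1+\zeta)n/2$ for $a\ge2$. If no tube is heavy, take $\ell=0$.

• **Part 3:** Counting.

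Let $(i,j,k)\in F$. By (2), all three agents lie in $B(\ell_{ij},s_0)$. There are at most $\theta n^3$ such triples for which this tube is not heavy. Every other triple lies in some $B_a$, and $a\ge2$ because $U\cap B_1=\emptyset$. Moreover,
$$\sum_{a\ge2}|U\cap B_a|\le|U|+\tfrac12J^2\zeta n\le|U|+2\theta n .$$
The number of these triples is therefore at most
$$(|U|+2\theta n)\frac{(1+\zeta)^2n^2}{4}\le\Big(\frac{|U|}{4n}+\theta\Big)n^3 .$$
Adding the two counts proves the lemma. ∎

### 4.2 The One-Quarter Law

Define
$$k_d=\big(\tfrac14+3456\,\omega_d\big)d=\frac d4+O(\sqrt{d\ln d}).$$
Let $d_1\ge72$ be an absolute constant such that $k_d\le d/2$ for all $d\ge d_1$.

**Theorem 1.** Let $d\ge d_1$, and consider a $d$-sampler with $n$ sufficiently large in terms of $d$. Let $\sigma$ be any attack mode and $p$ any collision-free configuration. If every agent lies in at least $k_d$ active nondegenerate triangles, then
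$$\operatorname{null}L^\sigma(p)=\operatorname{span}\{\mathbf 1,p\},$$
and the network is localizable at $p$ for every choice of at least two leaders.

More generally, suppose that every agent of a set $W$ lies in at least $k_d$ active nondegenerate triangles contained in $W$. Then every $x\in\operatorname{null}L^\sigma(p)$ agrees on $W$ with some $\ell(p)$.

**Proof.** We prove the general statement. Scale $p$ into the unit disc, and let $\mathcal S$ be the set of active nondegenerate triangles in $W$. By (3), $\Delta_T(p,x)=0$ for all $T\in\mathcal S$.

Apply Lemma 2(a) with $\theta=\omega_d$, $\kappa=1$, and $\rho$ equal to the minimum inter-agent distance. For the resulting $\ell$, put
$$U=\{v\in W:x_v\ne\ell(p_v)\},\qquad u=|U|/n .$$
We show that $u=0$.

Suppose that $0<u\le1/1152$. By (2), no triangle of $\mathcal S$ has exactly one vertex in $U$. Hence (S2) gives
$$k_d|U|\le3N(U)\le d|U|/4,$$
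a contradiction.

Suppose that $u>1/1152$. Each pair $(i,T)$ with $i\in U\cap T$ and $T\in\mathcal S$ gives two elements of $F(p,x,\rho,0,U)\cap\Omega$. By (S1) and Lemma 2,
$$\frac{k_d}{d}\,u\le\frac u4+3\omega_d .$$
Thus $k_d/d<1/4+3456\,\omega_d$, again a contradiction.

Finally, let $W=\mathcal V$. A null vector vanishing at two leaders is zero, since an affine function with two distinct zeros is zero. ∎

**Remark 2.** Theorem 1 establishes [8, Assumption 8] for all modes that leave $k_d$ triangles per agent, without enumerating them. It can also be applied to overlapping groups of agents, each carrying its own sampler, because affine functions that agree at two agents coincide. The groups may have bounded size, which allows their links to be local.

The next theorem shows that $1/4$ cannot be lowered for any $d$-network.

**Theorem 2.** Consider any $d$-network with $d\ge4$ and any two leaders. There is an attack that leaves every agent at least $d/4-3\sqrt{d\ln d}$ active triangles and disconnects some followers from both leaders. Under this attack, the network is localizable at no configuration.

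**Proof.** Put the leaders in a set $\mathcal V_1$ and one follower in a set $\mathcal V_2$. Assign the other agents to these sets by independent fair coins.

At least $d-3$ triangles at an agent $v$ contain no preassigned agent other than $v$, and they are disjoint apart from $v$. Given the side of $v$, each lies entirely on that side independently with probability $1/4$. By Hoeffding's inequality, fewer than $(d-3)/4-2\sqrt{d\ln d}$ of them do so with probability at most $d^{-8}$.

This bad event shares coins with fewer than $(2d+1)^2$ others, and $e(2d+1)^2d^{-8}\le1$. By the Lovász local lemma [22], some assignment avoids all bad events. Jam every link between $\mathcal V_1$ and $\mathcal V_2$. The indicator vector of $\mathcal V_2$ is then a null vector that vanishes at the leaders. ∎

Attacks that violate the quorum with few links cause only proportional damage.

**Corollary 1.** Consider a sampler as in Theorem 1 and a collision-free $p$ at which all triangles are nondegenerate. Suppose that $b\le dn/10^4$ links are jammed.

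1. There is a set $W$ omitting at most $12b/d$ agents on which every null vector of $L^\sigma(p)$ is affine. If $W$ contains two leaders, all positions in $W$ are determined.
2. If $b<d$, the network is localizable at $p$. This is optimal, since $d$ links suffice to deactivate all triangles of a follower.

**Proof.** Repeatedly remove an agent that lies in fewer than $k_d$ active triangles of remaining agents. Let $Y$ be the first $y$ agents removed, where $1\le y\le n/512$. Each has more than $d/2$ triangles that are deactivated or contain an earlier removed agent. At most $b$ triangles are deactivated, so (S2) gives
$$dy/2<3b+2N(Y)\le3b+dy/4 .$$
Thus $y<12b/d$. Since $12b/d\le\lfloor n/512\rfloor$ for large $n$, the process stops before $\lfloor n/512\rfloor$ removals. Theorem 1 applies to the remaining set $W$.

If $b<d$, a null vector differs from an affine vector on a set $U$ of $y\le11$ agents. Each agent of $U$ has at least $d-y+1$ triangles containing no other agent of $U$. By (2), all of these are deactivated. If $y\ge1$, then $b\ge y(d-y+1)\ge d$, a contradiction. ∎

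## 5. A Size-Independent Spectral Gap

### 5.1 A Bound Uniform Over Attacks and Configurations

**Theorem 3.** Let $\varepsilon\in(0,3/4]$, $\kappa\ge1$, and $\rho\in(0,1]$. There are $d_2$, $n_2$, and $c>0$, depending only on $\varepsilon,\kappa,\rho$, such that the following holds for every $d$-sampler with $d\ge d_2$ and $n\ge n_2$.

Let $p$ be $\kappa$-spread with radius $R$. Let $\sigma$ leave every agent at least $(1/4+\varepsilon)d$ active $\rho$-fat triangles. Then
$$x^HL^\sigma(p)x\ge cd\,\min_{\ell}\|x-\ell(p)\|^2\qquad\text{for all }x\in\mathbb C^n. \tag{6}$$
Moreover, for every choice of leaders,
$$\lambda_{\min}\big(L^\sigma_{ff}(p)\big)\ge cd\eta, \tag{7}$$
and every $x$ vanishing at the leaders satisfies
$$\sum_{T\in\mathcal T^\sigma}|\Delta_T(p,x)|\ge cd\eta R\,\|x\|_1 . \tag{8}$$

**Proof.** Normalize the disc to be the unit disc. Let $\mathcal S$ be the set of active $\rho$-fat triangles. Their sides have lengths in $[\rho,2]$, so (3) gives
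$$|f_T(x)|\ge\frac\rho4|\Delta_T(p,x)|,\qquad T\in\mathcal S. \tag{9}$$
Put
$$K=\frac5\rho,\qquad \nu=\frac1{24K^2},\qquad u_0=\frac{\nu^2}{8},\qquad\theta=\frac{\varepsilon u_0}{5}.$$
Choose $d_2$ so that $\omega_d\le\theta$ and $\nu d\ge6$ for $d\ge d_2$. Take $\Lambda$ and $n_2=n_0$ from Lemma 2. Fix $q\in\{1,2\}$ and $x\in\mathbb C^n$, and set
$$E=\sum_{T\in\mathcal S}|\Delta_T(p,x)|^q .$$

• **Part 1:** One affine function fits almost all agents.

Define $\tau\geq0$ by $\tau^q=3E/(\theta dn)$. At most $\theta dn/3$ triangles of $\mathcal S$ have $|\Delta_T|>\tau$. Take $\ell$ from Lemma 2(b), and write
$$e_v=|x_v-\ell(p_v)|,\qquad Y(s)=\{v:e_v>s\},\qquad s_1=\Lambda\tau/\rho .$$
Let $U=Y(s_1)$ and $u=|U|/n$. At least $(1/4+\varepsilon)d|U|-\theta dn$ pairs $(i,T)$ satisfy $T\in\mathcal S$, $i\in U\cap T$, and $|\Delta_T|\le\tau$. Each gives two elements of $F(p,x,\rho,\tau,U)\cap\Omega$. By (S1) and Lemma 2,
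$$\big(\tfrac14+\varepsilon\big)u-\theta\le\frac u4+3\theta .$$
Hence $u\le u_0$. Since $Y(s)\subseteq U$ for $s\geq s_1$, (S2) yields
$$N(Y(s))\le\nu d\,|Y(s)|\qquad\text{for all }s\ge s_1. \tag{10}$$

• **Part 2:** The remaining errors are controlled at every scale.

Let $s\ge s_1$, $v\in Y(Ks)$, and $T=\{v,j,k\}\in\mathcal S$. Applying (1) to $x-\ell(p)$ gives
$$5s<\rho e_v\le|\Delta_T|+2e_j+2e_k .$$
Thus either $|\Delta_T|>s$, or $T$ has at least two vertices in $Y(s)$. Counting the pairs $(v,T)$ and using (10), we obtain
$$\frac d4|Y(Ks)|\le3\nu d\,|Y(s)|+3\,\big|\{T\in\mathcal S:|\Delta_T|>s\}\big| .$$
Multiply by $qs^{q-1}$ and integrate over $s\ge s_1$. With $S=\sum_ve_v^q$, and since $K^q\le K^2$,
$$\frac d4\Big(\frac S{K^2}-ns_1^q\Big)\le3\nu dS+3E .$$
Here $3\nu=1/(8K^2)$ and $dns_1^q=3(\Lambda/\rho)^qE/\theta$. Therefore
$$E\ge c_0dS,\qquad c_0=\Big[8K^2\Big(3+\frac{\Lambda^2}{\theta\rho^2}\Big)\Big]^{-1}. \tag{11}$$

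• **Part 3:** Anchoring by the leaders.

Assume $\eta>0$, since otherwise (7) and (8) are trivial. Let $x$ vanish at the leaders. Write $\ell(z)=a(z-p_c)+b$ and $H=2|a|+|b|$, so that $|\ell|\le H$ on the unit disc. Then
$$\sum_{i\text{ leader}}|\ell(p_i)|^2=n\eta|a|^2+n_l|b|^2\ge n\eta H^2/5 .$$
For both values of $q$, it follows that
$$S\ge\sum_{i\text{ leader}}|\ell(p_i)|^q\ge n\eta H^q/5 .$$
Consequently,
$$\|x\|_q^q\le2(S+nH^q)\le12S/\eta. \tag{12}$$

Take $c=c_0\rho^2/192$. For $q=2$, (9) and (11) give (6), and adding (12) gives (7). For $q=1$, (11) and (12) give (8). ∎

The factor $\eta$ in (7) is small when there are few leaders. No network of the same degree avoids it, even without attacks.

**Lemma 3.** Let every agent of an arbitrary network lie in at most $d$ triangles. If $p$ is $\kappa$-spread, $n\ge16\kappa^2$, and $n_l\le n/2$, then
$$\lambda_{\min}(L_{ff}(p))\le768\kappa^2d\eta .$$

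**Proof.** Let $R=1$. Split the null vector $p-p_c\mathbf 1$ into parts $y^L$ and $y^F$ supported on the leaders and the followers. Then
$$\sum_T|f_T(y^F)|^2=\sum_T|f_T(y^L)|^2\le3d\|y^L\|^2=3dn\eta .$$
A strip of width $1/(4\kappa)$ centered at $p_c$ contains at most $n/4$ agents. At least $n/4$ followers are therefore at distance at least $1/(8\kappa)$ from $p_c$, so $\|y^F\|^2\ge n/(256\kappa^2)$. The Rayleigh quotient of $y^F$ gives the bound. ∎

### 5.2 Networks for a Prescribed Target

At a prescribed target, the fatness condition can be met by assigning the agents to positions suitably.

**Lemma 4.** For $\varepsilon\in(0,1]$ and $\kappa\ge1$, there are $\rho\in(0,1]$ and $d_3$ with the following property. Let $d\ge d_3$, and let $n$ be sufficiently large in terms of $d,\varepsilon,\kappa$. Then the agents of any $d$-network can be placed bijectively on the points of any collision-free $\kappa$-spread configuration so that each agent lies in fewer than $\varepsilon d$ triangles that are not $\rho$-fat.

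**Proof.** See Appendix B. ∎

**Theorem 4.** For $\varepsilon\in(0,3/4]$ and $\kappa\ge1$, there are $d_4$ and $c>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. Let $d\ge d_4$, let $n$ be sufficiently large in terms of $d,\varepsilon,\kappa$, and let $3\mid dn$.

For every collision-free $\kappa$-spread target $p^0$, there is a $d$-network such that (6)–(8) hold at $p^0$ for every choice of leaders and every mode that leaves each agent at least $(1/4+\varepsilon)d$ active triangles.

**Proof.** A sampler exists by Lemma 1, and relabeling preserves (S1) and (S2). Relabel it by Lemma 4 with $\varepsilon/2$ in place of $\varepsilon$. Each mode under consideration then leaves every agent at least $(1/4+\varepsilon/2)d$ active $\rho$-fat triangles, so Theorem 3 applies. ∎

## 6. Resilient Formation Control and Localization

### 6.1 Localization Along Arbitrary Motions

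Following [5], [8], let each follower know its velocity in the global frame and run
$$\dot{\hat p}_i=\dot p_i-\big[L^{\sigma(t)}(p(t))\,\hat p\big]_i+w_i. \tag{13}$$
Here $\hat p_j=p_j$ for the leaders, and $w$ is a bounded disturbance. The matrix entries are computed from the measured angles.

**Corollary 2.** Suppose that the hypotheses of Theorem 3 hold at almost every time with fixed $\varepsilon,\kappa,\rho$, that $\sigma(t)$ is measurable, and that $\eta(t)\ge\eta_0>0$. With $\lambda=cd\eta_0$,
$$\|\hat p(t)-p(t)\|\le e^{-\lambda t}\|\hat p(0)-p(0)\|+\lambda^{-1}\sup_{s\le t}\|w(s)\| .$$

**Proof.** The followers' error $z$ obeys $\dot z=-L_{ff}^{\sigma(t)}(p(t))z+w$. By (7), $\frac{d}{dt}\|z\|\le-\lambda\|z\|+\|w\|$ almost everywhere. Integration gives the bound. ∎

### 6.2 Formation Control Under Permanent Attacks

Let $p^0$, $R$, $c$, and the network be as in Theorem 4, with $\eta$ computed at $p^0$. For $T=(i,j,k)$, define
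$$a_T(p)=\frac{(p_k-p_j,\ p_i-p_k,\ p_j-p_i)}{s_T(p)},\qquad g_T(p,x)=\sum_{v\in T}a_{T,v}(p)x_v=\frac{\Delta_T(p,x)}{s_T(p)},$$
where $s_T(p)$ is the Euclidean norm of the numerator of $a_T(p)$. If $T$ lies in a disc of radius $r$, then $s_T(p)\le3r$.

The followers obey $\dot p_i=u_i$. The leaders follow an absolutely continuous target
$$p^*(t)=\xi(t)\mathbf 1+\chi(t)p^0,\qquad|\dot p_i^*(t)|\le\beta\ \text{ for all }i,$$
where the complex functions $\xi$ and $\chi$ are unknown to the followers. Put $\delta=p-p^*$, and consider the laws
$$u_i=-\gamma\sum_{T\in\mathcal T^{\sigma(t)},\,T\ni i}\overline{a_{T,i}(p^0)}\ \operatorname{sgn}g_T(p^0,p), \tag{14}$$
$$u_i=\gamma\sum_{T\in\mathcal T^{\sigma(t)},\,T\ni i}\overline{a_{T,i}(p)}\ \operatorname{sgn}g_T(p,p^0). \tag{15}$$

Law (14) uses relative positions and is a normalized version of the sliding-mode law of [8]. In (15), degenerate triangles are omitted. For the others, the angles determine $a_T(p)$ up to a factor of modulus one, which cancels in (15). Thus (15) needs only the measured angles and the constant desired displacements. As in [8], it is executed in the global frame. Both laws satisfy $|u_i|\le\gamma d$.

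**Theorem 5.** On the network of Theorem 4, suppose that Assumption 1 holds.

1. Without leaders, the law $\dot p=-L^{\sigma(t)}(p^0)p$ of [4] drives $p$ exponentially, at rate at least $cd$, to the orthogonal projection of $p(0)$ onto $\operatorname{span}\{\mathbf 1,p^0\}$.
2. If $\mu:=\gamma cd\eta/3-\beta>0$, every Filippov solution under (14) satisfies $\delta(t)=0$ for all $t\ge\|\delta(0)\|/\mu$.
3. If $\chi\equiv1$ and
$$\mu:=\frac{\gamma cd\eta}{3(1+\|\delta(0)\|/R)}-\beta>0,$$
the same conclusion holds under (15). The error of (13) with $w=0$ never increases, and after this time it decays exponentially at rate at least $cd\eta$.

**Proof.** Each $L^\sigma(p^0)$ is Hermitian and annihilates $\mathbf 1$ and $p^0$. The projection is therefore conserved, and statement 1 follows from (6).

Let $V=\|\delta\|^2/2$, and recall that $\delta$ vanishes at the leaders. Under (14), we have $g_T(p^0,p)=g_T(p^0,\delta)$. Hence (8) gives
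$$\dot V\le-\gamma\sum_{T\in\mathcal T^{\sigma(t)}}\frac{|\Delta_T(p^0,\delta)|}{3R}+\beta\|\delta\|_1\le-\Big(\frac{\gamma cd\eta}3-\beta\Big)\|\delta\|_1 .$$

Under (15), bilinearity gives
$$g_T(p,p^0)=-g_T(p,\delta),\qquad\Delta_T(p,\delta)=\Delta_T(p^0,\delta).$$
Moreover, $s_T(p)\le3(R+\|\delta\|)$. Outside a null set of states, every triangle containing a follower is nondegenerate, while triangles of three leaders contribute zero to (8). At these states,
$$\dot V\le-\Big(\frac{\gamma cd\eta}{3(1+\|\delta\|/R)}-\beta\Big)\|\delta\|_1 .$$

In both cases, the vector field is bounded and the final bound is continuous in $\delta$. The bounds therefore extend to the Filippov set-valued map [23] at every state. It follows that $\|\delta\|$ cannot exceed its initial value. Since $\|\delta\|_1\ge\|\delta\|$, we get $\frac d{dt}\|\delta\|\le-\mu$ almost everywhere while $\delta\ne0$, which proves the settling times.

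Finally, $L_{ff}^{\sigma}(p)$ is always positive semidefinite, and it satisfies (7) once $p=p^*$. This proves the claim about (13). ∎

**Remark 3.** The gain in [8, Theorem 2] is of order $\beta\sqrt{n/\underline\lambda}$, where $\underline\lambda$ is the smallest eigenvalue over the localizable modes. Owing to the $1$-norm inequality (8), the gain in statement 2 depends on $n$ only through $\eta$. In statement 3, the Filippov convention disregards null sets, so the values of (15) at exactly degenerate configurations play no role. A physical system placed exactly there may still need a perturbation to leave, as in [8].

## 7. Conclusion

For almost every regular link-disjoint triangle network of large fixed degree, localizability and connectivity have the same asymptotic threshold: one quarter of the triangles at each agent. The guarantee holds at all collision-free configurations when nondegenerate triangles are counted. For spread configurations and fat triangles, it comes with a spectral gap independent of the network size.

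The degrees and constants produced by the proofs are far too large to serve as design values. The spectral bound uses long links, and we give no efficient test for the sampler property. Explicit samplers of small degree and the best gap under a limited sensing range remain open.

## Appendix A. Proof of Lemma 1

Draw $m=dn/3$ independent uniform triples from $\mathcal V^3$. Let $\mathcal R$ be the event that every agent occurs exactly $d$ times. Since $d!\le e\sqrt d\,(d/e)^d$,
$$\Pr(\mathcal R)=\frac{(dn)!}{(d!)^nn^{dn}}\ge(e\sqrt d)^{-n}.$$
Conditioning on $\mathcal R$ gives the configuration model. For fixed $d$, this model yields a $d$-network with probability bounded away from zero as $n\to\infty$ [24], and all $d$-networks are equally likely. It thus suffices to prove that (S1) and (S2) fail with probability $o(1)$ given $\mathcal R$.

*Property (S1).* We use two standard facts.

- If $M\ge r$, then $M$ real polynomials of degree at most $D$ in $r$ variables have at most $(8eDM/r)^r$ sign patterns in $\{-,0,+\}^M$. This is Warren's bound in the form used in [18].
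- Suppose that a family of sets induces at most $\Pi$ subsets on any $m$ points. Then the probability that some set's frequency in $m$ independent samples differs from its probability by more than $\omega$ is at most $8\Pi e^{-m\omega^2/32}$. This is the Vapnik–Chervonenkis inequality [19, Theorem 12.5].

For $m$ given triples, membership in (4) is determined by $U$ and by the signs of the $2m$ polynomials
$$|p_i-p_j|^2-\rho^2,\qquad|\Delta_{ijk}(p,x)|^2-\tau^2 .$$
They have degree at most $4$ in $4n+2$ real variables. For $d\ge7$ and large $n$, we may therefore take $\Pi=2^n(15d)^{5n}$.

Apply the second fact to each of the six coordinate permutations of the sample. Together these form $\Omega$, counted with multiplicity. Given $\mathcal R$, property (S1) fails with probability at most
$$48\Big[2e\sqrt d\,(15d)^5e^{-d\omega_d^2/96}\Big]^n\le48\big[2e\cdot15^5\,d^{-11}\big]^n ,$$
which tends to zero for $d\ge7$.

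*Property (S2).* Fix $1\le y\le n/8$. Put $u=y/n$, $\nu=\max\{6/d,\sqrt{8u}\}$, and $h=\lceil\nu dy\rceil\ge6y$.

Given $\mathcal R$, the occurrences of a fixed set $Y$ of size $y$ occupy a uniformly random set of $dy$ among the $dn$ slots. Thus $h$ specified triples each contain at least two such occurrences with probability at most $(3u^2)^h$. The probability that some $Y$ of size $y$ has $N(Y)\ge h$ is at most
$$\binom ny\binom mh(3u^2)^h\le\Big(\frac eu\Big)^y\Big(\frac{eu}\nu\Big)^h\le\Big(\frac eu\Big)^yu^{h/2}\le(eu^2)^y .$$
Each term tends to zero for fixed $y$ and is at most $(e/64)^y$. The sum over $y$ therefore tends to zero. ∎

## Appendix B. Proof of Lemma 4

Let $R=1$ and $\phi=4^{-1/\varepsilon}$, and define $\rho$ by $12\kappa\sqrt\rho=\phi$. Call a triangle *thin* if it is not $\rho$-fat.

If $zz'z''$ is thin, then either $|z'-z|<\sqrt\rho$, or $z''$ is within $2\sqrt\rho$ of the line $zz'$. For large $n$, the spread condition thus shows that each point $z$ forms a thin triangle with at most $6\kappa\sqrt\rho\,n^2=\phi n^2/2$ ordered pairs of points.

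Place the agents by a uniformly random bijection, and let $h=\lceil\varepsilon d\rceil$. A *bad event* prescribes the positions of an agent $v$ and of the $2h$ other vertices of $h$ of its triangles, in such a way that all $h$ triangles are thin.

Fix $v$ and the $h$ triangles. Reveal the position of $v$ and then the other positions, one pair at a time. Each pair has at least $(n-2h)^2\ge n^2/2$ equally likely placements. The corresponding bad events thus have total probability at most $\phi^h$. Those that also place a specified one of the $2h+1$ agents at a specified point have total probability at most $\phi^{h-1}/n$, as is seen by first revealing that agent and one chosen triangle containing it.

There are at most $2^d$ choices of the triangles at $v$. A given agent is involved for only $2d+1$ choices of $v$. Hence the bad events involving a given agent, and likewise those involving a given point, have total probability at most
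$$(2d+1)2^d\phi^{h-1}\le(2d+1)2^{-d}/\phi .$$
For any bad event $A$, the bad events sharing an agent or a point with $A$, including $A$ itself, therefore have total probability at most $2(2d+1)^22^{-d}/\phi$. This is at most $1/4$ for all sufficiently large $d$.

Events prescribing parts of a random bijection have a negative dependency graph in which two events are adjacent only if they share an agent or a point [25]. With weights $2\Pr(A)$, the condition of the lopsided local lemma holds, because
$$\prod_{B\sim A}\big(1-2\Pr(B)\big)\ge\frac12 .$$
Some bijection therefore avoids all bad events. Under it, each agent lies in at most $h-1<\varepsilon d$ thin triangles. ∎
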